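\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Cl}{\operatorname{Cl}}
\begin{document}

\title{Empirical Coordination with a Total Variation Criterion:
A Short Proof from One Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mylonakis, Stavrou and Skoglund showed that keeping the joint type of the
actions within expected total variation $\Delta$ of a target requires the same
rates as coordinating perfectly on some distribution within $\Delta$ of that
target, both regions being defined as closures. We give a short, self-contained
proof of their theorem, which concerns a cascade network with finite alphabets
and an i.i.d.\ source. We read both regions off one formula: at fixed rates,
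the least expected distance from the joint type to a distribution converges to
the distance from that distribution to the set of mean types of codes. As in
the original proof, the tools are repetition of a code and Jensen's inequality.
\end{abstract}

\section{Introduction}

Nodes that must act together can usually tell each other only part of what they
observe. The rates of their links then limit how often each combination of
actions can occur. When a desired pattern of behavior is beyond these limits,
it is natural to ask how closely the nodes can approach it.

Cuff {\it et al.} \cite{cuff} formulated \emph{empirical coordination}, in
which the joint type of the actions must converge in probability to a target.
Kramer and Savari \cite{kramer} allowed a nonzero distortion between the type
and the target on a single link. Raginsky \cite{raginsky} studied the two-node
problem on general alphabets, and Massicot {\it et al.} \cite{massicot} studied
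it at finite blocklength. Mylonakis, Stavrou and Skoglund \cite{mss} call the
requirement of \cite{cuff} \emph{perfect} coordination, and a bound $\Delta$ on
the expected total variation \emph{imperfect} coordination. Their main theorem,
applied later in \cite{remote}, expresses the imperfect region through the
perfect one.

The proof in \cite{mss}, the simplest earlier one that we know, converts codes
in both directions. One conversion uses the triangle inequality and a tail
estimate. The other repeats a code, computes its expected type through an
auxiliary lemma, and applies Jensen's inequality.

In this paper, we replace the two conversions by one formula, \eqref{eq:key}
below, and evaluate it at two targets. No separate analysis of perfect codes is
needed, and all we need to know about the form of an expected type is its
source marginal. The argument also covers two cases that are not written out in
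\cite{mss}: boundary points of the regions, and blocklengths that are not
multiples of the length of the repeated code.

The simplification lies in the structure of the proof, and we claim no new
tool. Repeating a code so that its type settles at its mean is the device of
\cite{mss} and, before that, of the rate-distortion argument in
\cite[Secs.~VI--VII]{cuff}. The Jensen step is also in \cite{mss}. Bounded
convergence is used as it is in \cite[proof of Theorem~2]{cuff}. Limits of mean
types are the \emph{implementable distributions} of Gossner {\it et al.}
\cite{gossner}. Larrousse {\it et al.} \cite[Remark~1]{larrousse} observed, in
a different model, that empirical coordination implies implementability.

\section{Definitions}

We use the cascade network of \cite{cuff,mss}. As in \cite{cuff}, whose
framework \cite{mss} adopts, the alphabets $\mathbb X,\mathbb Y,\mathbb Z$ are
finite. The source actions $X_1,X_2,\dots$ are i.i.d.\ with law $p_0$, and
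$\bR=(R_1,R_2)\in[0,\infty)^2$ is the pair of link rates. The letters $p$ and
$q$ denote conditional distributions of $(y,z)$ given $x$. These form a compact
subset of a Euclidean space. We write $p_0q$ for the joint distribution
$p_0(x)q(y,z|x)$.

\begin{definition}[Total variation and $\Delta$-neighborhood]
For distributions $\mu,\pi$ on $\mathbb X\times\mathbb Y\times\mathbb Z$, put
\[
\|\mu-\pi\|\triangleq\frac12\sum_{x,y,z}|\mu(x,y,z)-\pi(x,y,z)|\in[0,1]
\]
and $N_\Delta(\pi)\triangleq\{\mu:\|\mu-\pi\|\le\Delta\}$.
\end{definition}

\begin{definition}[Coordination code \cite{cuff}]
Let $\mathbb M_\ell=\{1,\dots,\lfloor2^{nR_\ell}\rfloor\}$ for $\ell=1,2$. An
$(\bR,n)$ code $c$ is given by maps
\begin{align*}
i&:\mathbb X^n\to\mathbb M_1, & j&:\mathbb M_1\to\mathbb M_2,\\
y^n&:\mathbb M_1\to\mathbb Y^n, & z^n&:\mathbb M_2\to\mathbb Z^n.
\end{align*}
Its actions are $Y^n=y^n(i(X^n))$ and $Z^n=z^n(j(i(X^n)))$.
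\end{definition}

For each $\bR$ and $n$, the set of such codes is finite and non-empty.

\begin{definition}[Joint type and mean type]
The joint type of an $(\bR,n)$ code $c$ is the random distribution
\[
P_c(x,y,z)\triangleq\frac1n\sum_{t=1}^n
\mathbf 1\{(X_t,Y_t,Z_t)=(x,y,z)\}.
\]
Its mean type is $\E P_c$.
\end{definition}

\begin{definition}[Coordination capacity region \cite{cuff}]
Let $A$ be the set of pairs $(\bR,q)$ for which there are $(\bR,n)$ codes
$c_n$, $n\ge1$, with $\|P_{c_n}-p_0q\|\to0$ in probability. Then
$C^P_{p_0}\triangleq\Cl A$.
\end{definition}

\begin{definition}[Rate-distortion-coordination region \cite{mss}]
Given $p$, let $B$ be the set of pairs $(\bR,\Delta)$ such that, for every
sufficiently large $n$, some $(\bR,n)$ code $c$ has
$\E\|P_c-p_0p\|\le\Delta$. Then $R^I_{p_0}(p)\triangleq\Cl B$.
\end{definition}

\section{Main result}

Both kinds of coordination are statements about the quantity
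\[
D_n(\bR,\pi)\triangleq\min_{(\bR,n)\text{ codes }c}\E\|P_c-\pi\|.
\]
Perfect coordination asks that it tend to zero, and imperfect coordination asks
that it be eventually at most $\Delta$. We show that its limit is the distance
from $\pi$ to a compact set. That set must then be the zero set of the limit,
which consists of the perfectly achievable distributions. This leads to the
following theorem.

\begin{theorem}[{\cite[Theorem~1]{mss}}]\label{th:main}
For the cascade network with finite alphabets, every i.i.d.\ source $p_0$ and
every $p$,
\begin{multline*}
R^I_{p_0}(p)=\big\{(\bR,\Delta):\ (\bR,q)\in C^P_{p_0}\\
\text{for some $q$ with }p_0q\in N_\Delta(p_0p)\big\}.
\end{multline*}
\end{theorem}

\begin{remark}
Every proof has to use or reprove the weak law of large numbers. Indeed, at
$\Delta=1$ the theorem implies that $A$ is non-empty, and hence that the type
of $X^n$ tends to $p_0$ in probability.
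\end{remark}

\begin{IEEEproof}
Let $K_\bR$ be the closure of the set of mean types of all codes, of any
length, with rates $\bR$. It is compact. We claim that, for every distribution
$\pi$,
\begin{equation}\label{eq:key}
\lim_{n\to\infty}D_n(\bR,\pi)=\min_{\mu\in K_\bR}\|\mu-\pi\|.
\end{equation}

\textbf{Achievability.} Fix an $(\bR,m)$ code $c$. For $n\ge m$, run $c$ on
each of $k=\lfloor n/m\rfloor$ consecutive blocks, and let the decoders play
fixed actions at the remaining times. Link $\ell$ needs at most
$2^{kmR_\ell}\le2^{nR_\ell}$ messages, so this is an $(\bR,n)$ code $c_n$. Its
type is within $m/n$ of an average of $k$ independent copies of $P_c$. The law
of large numbers and bounded convergence give
\[
D_n(\bR,\pi)\le\E\|P_{c_n}-\pi\|\longrightarrow\|\E P_c-\pi\|.
\]
Taking the infimum over $c$ bounds $\limsup_nD_n(\bR,\pi)$ by the right side of
\eqref{eq:key}.

\textbf{Converse.} Every code has $\E\|P_c-\pi\|\ge\|\E P_c-\pi\|$ by Jensen's
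inequality. So each $D_n(\bR,\pi)$ is at least the right side of
\eqref{eq:key}, which proves the claim.

\textbf{The two regions.} For random variables in $[0,1]$, convergence in
probability and in mean are equivalent. Thus \eqref{eq:key} at $\pi=p_0q$ gives
\[
(\bR,q)\in A\ \Leftrightarrow\ D_n(\bR,p_0q)\to0
\ \Leftrightarrow\ p_0q\in K_\bR .
\]
Every member of $K_\bR$ has the form $p_0q$, because every mean type has
$X$-marginal $\frac1n\sum_t\Pr\{X_t=x\}=p_0(x)$. Hence, with
$\rho(q)\triangleq\|p_0q-p_0p\|$, formula \eqref{eq:key} at $\pi=p_0p$ reads
\begin{equation}\label{eq:fixed}
\lim_{n\to\infty}D_n(\bR,p_0p)=\min_{q:\,(\bR,q)\in A}\rho(q).
\end{equation}

It remains to take closures. Let $S$ be the right side of the theorem. By
\eqref{eq:fixed}, $B\subseteq S$. The set $S$ is closed, since $C^P_{p_0}$ is
closed, $\rho$ is continuous and $q$ ranges over a compact set. So
$\Cl B\subseteq S$. Again by \eqref{eq:fixed}, $(\bR,\rho(q)+s)\in B$ whenever
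$(\bR,q)\in A$ and $s>0$. By continuity, $(\bR,\rho(q)+s)\in\Cl B$ whenever
$(\bR,q)\in\Cl A$ and $s\ge0$. This says that $S\subseteq\Cl B$.
\end{IEEEproof}

\begin{remark}
The layout of the network was used only to see that $c_n$ is a code with rates
$\bR$. The proof therefore applies unchanged to any network with finite
alphabets and i.i.d.\ source actions whose deterministic block codes can be run
on consecutive blocks and padded in this way. The two-node, degraded-source and
broadcast networks of \cite{cuff} are of this kind.
\end{remark}

\section{Examples}

We close with two illustrations, neither of which is used above. The first
recovers the single-letter region found in \cite{mss}.

\begin{lemma}[{\cite[Lemma~4]{mss}}]
In the cascade network, $(\bR,\Delta)\in R^I_{p_0}(p)$ if and only if
\begin{equation}\label{eq:single}
R_1\ge I(X;Y,Z),\qquad R_2\ge I(X;Z)
\end{equation}
for some $(X,Y,Z)\sim p_0q\in N_\Delta(p_0p)$.
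\end{lemma}
\begin{IEEEproof}
By \cite[Theorem~5]{cuff}, $(\bR,q)\in C^P_{p_0}$ if and only if
\eqref{eq:single} holds under $p_0q$. Substitute this in
Theorem~\ref{th:main}.
\end{IEEEproof}

Taking $|\mathbb Z|=1$ gives the two-node region of \cite[Lemma~2]{mss}. The
second illustration shows that the passage to the closure of $B$ is necessary:
a perfectly achievable distribution at distance exactly $\Delta$ from the
target need not put $(\bR,\Delta)$ in $B$.

\begin{lemma}
Let $\mathbb X=\mathbb Y=\{0,1\}$ and $|\mathbb Z|=1$. Let $p_0$ be uniform,
let $p$ prescribe $Y=X$, and let $\bR=(0,0)$. Then the minimum in
\eqref{eq:fixed} equals $\frac12$, but $(\bR,\frac12)\notin B$.
\end{lemma}
\begin{IEEEproof}
A code with zero rates plays a fixed sequence $y^n$. Writing total variation as
the sum of the positive parts of the differences, we get
\[
\|P_c-p_0p\|=P_c(0,1)+P_c(1,0)+\sum_{a=0}^1\big(P_c(a,a)-\tfrac12\big)^+ .
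\]
The first two terms together have mean $\frac12$. If $n$ is even and $y^n$ has
$n/2$ ones, the sum over $a$ always vanishes, so $D_n(\bR,p_0p)=\frac12$. Both
sides of \eqref{eq:fixed} therefore equal $\frac12$. If $n$ is odd, that sum is
positive on the event $X^n=y^n$, for any choice of $y^n$. Hence
$D_n(\bR,p_0p)>\frac12$ for all odd $n$.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{cuff}
P.~W. Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4181--4206, 2010.

\bibitem{kramer}
G.~Kramer and S.~A. Savari, ``Communicating probability distributions,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, no.~2, pp. 518--525, 2007.

\bibitem{raginsky}
M.~Raginsky, ``Empirical processes, typical sequences and coordinated actions
in standard Borel spaces,'' arXiv:1009.0282, 2010.

\bibitem{massicot}
O.~Massicot, G.~Cervia, and M.~Le~Treust, ``Full characterization of empirical
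coordination in the finite-blocklength regime---Extended version,''
arXiv:2612.30826, 2026.

\bibitem{mss}
M.~Mylonakis, P.~A. Stavrou, and M.~Skoglund, ``Empirical coordination subject
to a fidelity criterion,'' arXiv:1907.06445, 2019.

\bibitem{remote}
M.~Mylonakis, P.~A. Stavrou, and M.~Skoglund, ``Remote empirical
coordination,'' arXiv:2004.08601, 2020.

\bibitem{gossner}
O.~Gossner, P.~Hern\'andez, and A.~Neyman, ``Optimal use of communication
resources,'' \emph{Econometrica}, vol.~74, no.~6, pp. 1603--1636, 2006.

\bibitem{larrousse}
B.~Larrousse, S.~Lasaulce, and M.~R. Bloch, ``Coordination in distributed
networks via coded actions with application to power control,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, pp. 3633--3654, 2018.
Numbering as in arXiv:1501.03685.

\end{thebibliography}
\end{document}
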